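# A Minimax Analysis of Metric Hypothesis Transfer Learning with Many Small Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Metric hypothesis transfer learning searches for a Mahalanobis metric within a radius $r$ of a source metric, using all pairs formed from $n$ labelled examples. Its known excess risk, $O(r/\sqrt n)$, is what $n$ independent pairs would give. We determine what the pairs are worth when every class has probability at most $1/K$, with $K$ known.

Consider the pairwise hinge loss on a bounded domain, with fixed margins $0<\gamma_+<\gamma_-$ and $r\ge5\gamma_-$. With no separability or noise assumption, we obtain an expected excess risk of order $r/\sqrt{Km}$ up to logarithms, where $m=n\min(n,K)$. The learner solves one convex program and adds an offset to each point to neutralize hubs. In the worst case over the dimension and the source, no learner beats $\min\{1/K,r/\sqrt{Km}\}$, and no learner returning a Mahalanobis metric beats $\min\{1/K,r/\sqrt{Kn}\}$, up to constants. For every VC class of pair predictors, the same method attains, up to logarithms, the agnostic rate of $m$ independent pairs.

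## 1. Introduction

Learned metrics are especially useful when there are too many classes to model one at a time, as in face verification or retrieval. A common choice is the squared Mahalanobis distance $q_{\mathbf M}(x,x')=(x-x')^T\mathbf M(x-x')$, with $\mathbf M$ positive semi-definite (PSD). It is trained to be below $\gamma_+$ on pairs from one class and above $\gamma_-$ on the other pairs.

When labels are scarce, $\mathbf M$ can be kept close to a source metric $\mathbf M_{\mathcal S}$. Perrot & Habrard (2015) named this setting *metric hypothesis transfer learning* and analysed it through stability. Their argument gives an excess risk $O(r/\sqrt n)$ against all metrics within a normalized radius $r$ of the source. They point to the dependence between pairs as a main difficulty.

With many classes this guarantee says little. Let $g=\gamma_--\gamma_+$. If each class has probability at most $1/K$, declaring all distinct points dissimilar already has excess risk at most $g/K$. A useful guarantee is therefore of the form $\varepsilon g/K$, which is also the scale that controls nearest neighbour retrieval among $K$ items. The known bound reaches this scale only with order $K^2$ examples.

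In this paper we find the true rate, up to logarithms. The obstacle is the presence of *hubs*, rare points that the learned metric places close to many others. A hub is easily absent from the sample, yet it takes part in many pairs. We show that no Mahalanobis learner overcomes this obstacle, and that an output of the form
$$\hat q(x,x')=q_{\mathbf M}(x,x')+o(x)+o(x')\qquad(x\ne x'),\qquad o\ge0,$$
does. Its square root is still a Hilbertian pseudo-distance.

With $s=(r/g)^2$, the numbers of examples for an expected excess risk $\varepsilon g/K$ are as follows.

| Learner | Number of examples |
|---|---|
| Biased regularization, known bound | $O(sK^2/\varepsilon^2)$ |
| Best learner returning a function of $x-x'$ | $\tilde\Theta(sK/\varepsilon^2)$ |
| Best learner overall, attained with offsets | $\tilde\Theta(\sqrt{sK}/\varepsilon+s/\varepsilon^2)$ |

Here the margins $0<\gamma_+<\gamma_-$ are fixed, $r\ge5\gamma_-$, $\varepsilon$ is below a constant, and tildes hide logarithms. The lower bounds are worst case over the dimension, the domain and the source. For large $K$, the last line is far less than one example per class.

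The phenomenon extends beyond quadratic forms. Under the same condition on the class probabilities, take any class of pair predictors with VC dimension $V$ and best error $R^*$. We obtain an expected excess error $\tilde O(\sqrt{R^*V/m}+V/m)$, where $m=n\min(n,K)$. This is the classical rate for $m$ independent observations. When $K\ge n$, the dependence between the $n^2$ pairs thus costs only logarithms.

Section 2 fixes the notation and Section 3 reviews earlier work. Section 4 gives the algorithms and their analysis, Section 5 the lower bounds, and Section 6 concludes.

## 2. Notations and Definitions

Let $\mathcal X\subset\mathbb R^d$ satisfy $\|x-x'\|^2\le k$, and let $\mathcal Y$ be countable. Examples $z=(x,y)$ follow a distribution $\mathcal D$ with marginal $\mu$ on $\mathcal X$. Double integrals are over two independent examples. Throughout, $n,K\ge2$ are integers,
$$\Pr(y=a)\le 1/K\quad\text{for every label }a,\tag{1}$$
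and we write $m=n\min(n,K)$ and $N=\binom n2$. The letters $c,C$ denote positive universal constants, and we make the usual measurability assumptions.

Our learners know $K$. They receive a sample $T$ of $n$ i.i.d. examples and a *cohort* of $n$ further i.i.d. unlabelled points. Thus $2n$ labelled examples suffice. In the proofs, $T'$ is an independent copy of $T$.

**Definition 1** (Dissimilarity). *A dissimilarity is a symmetric function $q:\mathcal X^2\to[0,\infty)$ with $q(x,x)=0$. It is translation invariant if it depends only on $x-x'$.*

Given margins $0<\gamma_+<\gamma_-$, we use the hinge loss of Perrot & Habrard (2015):
$$l(q,z,z')=\begin{cases}[q(x,x')-\gamma_+]_+&\text{if }y=y',\\ [\gamma_--q(x,x')]_+&\text{if }y\neq y',\end{cases}\qquad L(q)=\iint l(q,z,z').$$
Given a PSD source $\mathbf M_{\mathcal S}$ and a radius $r$, both known to the learner, we consider biased regularization in constrained form:
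$$\mathcal B=\{\mathbf M\succeq0:\ k\|\mathbf M-\mathbf M_{\mathcal S}\|_{\mathcal F}\le r\},\qquad L^*=\min_{\mathbf M\in\mathcal B}L(q_{\mathbf M}).$$

Pairs with $x=x'$ have the same loss under every dissimilarity. They cancel in $L(q)-L^*$, so we leave them out when bounding this difference. The other pairs are called *positive* if $y=y'$ and *negative* otherwise.

The next definition limits the weight that one example can carry.

**Definition 2** (Capped sum). *Given numbers $v_e\ge0$ indexed by the unordered pairs $e$ of a sample $S$, let*
$$\mathrm{Cap}_\Delta(v;S)=\max\Big\{\sum_e\alpha_ev_e:\ 0\le\alpha_e\le1,\ \ \sum_{e\ni i}\alpha_e\le\Delta\ \text{ for all }i\in S\Big\}.$$

Writing $w(A)=\sum_{i\in A}w_i$, linear programming duality gives
$$\mathrm{Cap}_\Delta(v;S)=\min_{w\ge0}\ \sum_e[v_e-w(e)]_++\Delta\,w(S).\tag{2}$$
In words, each example may buy an offset $w_i$ at unit price $\Delta$.

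## 3. Related Work

### 3.1. Metric Learning and Transfer

Generalization bounds for metric learning have been derived from stability (Jin et al., 2009; Perrot & Habrard, 2015; Lei et al., 2020) and from uniform convergence (Cao et al., 2016; Verma & Branson, 2015). For the hinge loss without further assumptions, they give excess risks of order $n^{-1/2}$. Verma & Branson also prove a lower bound of this order with two classes. For losses on single examples, Kuzborskij & Orabona (2017) obtain fast rates when the loss is smooth and the source has low risk.

### 3.2. Theoretical Frameworks for Dependent Pairs

Clémençon et al. (2008) use the reduced variance of U-statistics to obtain rates up to $1/n$ under noise conditions. Vogel et al. (2018) obtain rates up to $n^{-3/4}$ for similarity learning, assuming that the probability of a positive pair is bounded below. Hieu & Ledent (2026) treat many classes for a contrastive loss, with sample sizes proportional to the number of classes or of negatives per tuple. We know of no earlier agnostic guarantee in which $n$ examples count as $n\min(n,K)$ independent pairs.

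### 3.3. Hubs and Degree Truncation

Hubs are a well-documented problem for nearest neighbours (Radovanović et al., 2010). Per-point corrections are used in practice, for instance cohort normalization (Auckenthaler et al., 2000) and local scaling (Conneau et al., 2018). Our results give a statistical reason for such corrections.

Several of our tools come from elsewhere. The capped sum is a weighted form of the degree-bounded edge count used in node privacy (Kasiviswanathan et al., 2013), and is related to the deletion method (Janson & Ruciński, 2004). Our filter is a threshold version of the random greedy independent set, and its analysis resembles the fractional packing argument of Ailon et al. (2008). The covering argument is that of Zhang (2002). Symmetrization, chaining and Assouad's method are classical.

## 4. Contribution

The analysis has three parts. We first develop tools showing that, once hubs are filtered out, the risk of a predictor is controlled by a capped sum. We then apply them to the 0-1 loss. Finally we treat transfer with the hinge loss, where the argument must be run at all scales.

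### 4.1. Controlling hubs

Let $\Delta_0=\lceil10n/K+24\ln n\rceil$.

**Definition 3** (Hub filter). *Let $G:\mathcal X^2\to\{0,1\}$ be symmetric and let $x_1,\dots,x_n$ be the cohort. Starting from $c_0\equiv0$ and $W_0=\emptyset$, set*
$$c_i(x)=c_{i-1}(x)+G(x,x_i)\,\mathbf 1\{x,x_i\notin W_{i-1}\},\qquad W_i=\{x:c_i(x)=\Delta_0\}.$$
*The hubs of $G$ are the points of $W=W_n$.*

A point becomes a hub once it has met $\Delta_0$ neighbours that were not yet hubs. Without this last condition, a few hubs could turn all their neighbours into hubs. After one pass over the cohort, testing a new point takes $n$ evaluations of $G$.

**Lemma 1** (Filter). *Let $G$ be independent of the cohort. There are a symmetric function $0\le\alpha\le G$ and a set $F\subset\mathcal X$, both depending on the cohort, such that $\mathbb E\mu(F)\le2n^{-4}$ and:*

1. *$\alpha(x,x')=G(x,x')$ whenever $x,x'\notin W$;*
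2. *$\int\alpha(x,x')\,d\mu(x')\le2\Delta_0/n$ for $x\notin F$;*
3. *$\int\alpha(x,x')\mathbf 1\{y'\ne y\}\,d\mathcal D(z')\ge4/K$ for $x\in W\setminus F$ and every label $y$.*

*Proof.* Let
$$\alpha(x,x')=\frac{G(x,x')}n\sum_{i=1}^n\mathbf 1\{x,x'\notin W_{i-1}\}.$$
The sets $W_i$ increase, which gives the first property.

Fix $x$ and put $A(x)=n\int\alpha(x,x')\,d\mu(x')$. This is the sum of the conditional means of the 0-1 increments $c_i(x)-c_{i-1}(x)$. Hence, for every real $u$,
$$\mathbb E\exp\big(u\,c_n(x)-(e^u-1)A(x)\big)\le1.$$
Take $u=-\ln2$ and then $u=\ln2$. Since $c_n\le\Delta_0$, with equality on $W$, Markov's inequality gives
$$\Pr[A(x)>2\Delta_0]\le(2/e)^{\Delta_0},\qquad\Pr[x\in W,\ A(x)<\Delta_0/2]\le(\sqrt e/2)^{\Delta_0}.$$
Both bounds are at most $e^{-\Delta_0/6}\le n^{-4}$. Let $F$ be the set of points where either event occurs. Fubini's theorem bounds $\mathbb E\mu(F)$, and the second property holds. By (1), the integral in the third property is at least $\Delta_0/(2n)-1/K\ge4/K$. □

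The next lemma compares weights of small degree with a capped sum.

**Lemma 2** (Sampling). *Let $\beta\in[0,1]$ and $v\in[0,a]$ be symmetric functions of two examples. If $\Delta'\ge24\ln n$ and $\int\beta(z,z')\,d\mathcal D(z')\le\Delta'/(2n)$ for every $z$, then*
$$\iint\beta v\le\frac1N\,\mathbb E\,\mathrm{Cap}_{\Delta'}(v;T')+\frac a{n^3}.$$

*Proof.* Given $z_i$, the sum $\sum_{j\ne i}\beta(z_i,z_j)$ has independent terms and mean at most $\Delta'/2$. By Chernoff's bound it exceeds $\Delta'$ with probability at most $e^{-\Delta'/6}\le n^{-4}$. So $\beta$ is feasible in Def. 2 except with probability $n^{-3}$. The claim follows because $\sum_e\beta_ev_e$ is at most $aN$ and has mean $N\iint\beta v$. □

To compare $T$ and $T'$, we generate them by a *random split*. We draw $2n$ examples arranged in $n$ couples. In each couple, a fair coin sends one member to $T$ and the other to $T'$. Pairs inside a couple belong to neither sample and are always omitted. For a graph $H$ on the $2n$ examples, $\Lambda(H)$ is the sum of its squared degrees, $|H|$ its number of edges, and $H[T]$ its set of edges inside $T$.

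**Lemma 3** (Random split). *Fix the $2n$ examples. Let $X=\sum_{e\in H}\xi_e$, where $|\xi_e|\le a$ and $\xi_e$ depends only on where the endpoints of $e$ are sent. If $\Lambda(H)\le\Lambda$, then*
$$\Pr[X-\mathbb EX\ge x]\le e^{-x^2/(4a^2\Lambda)}\qquad(x>0).$$
*The expected maximum of $Q$ such centred variables is at most $2a\sqrt{\Lambda\ln Q}$.*

*Proof.* Flipping the coin of a couple $\{i,i'\}$ changes $X$ by at most $2a(\deg i+\deg i')$. The squares of these numbers sum to at most $8a^2\Lambda$. The bounded differences inequality (McDiarmid, 1989) gives $\mathbb Ee^{u(X-\mathbb EX)}\le e^{u^2a^2\Lambda}$ for all real $u$, which implies both claims. □

Note that $\Lambda(H)\le2\Delta|H|$ when all degrees are at most $\Delta$.

### 4.2. Analysis for the 0-1 loss

Let $\mathcal H$ be a class of symmetric predictors $h:\mathcal X^2\to\{0,1\}$. Let $\epsilon_h(z,z')$ be the indicator of $h(x,x')\neq\mathbf 1\{y=y'\}$, and put $R(h)=\iint\epsilon_h$ and $R^*=\inf_{\mathcal H}R$.

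**Algorithm 1.** Set $\Delta'=6\Delta_0$ and $\Delta=4\Delta'$. Choose $\hat h\in\mathcal H$ minimizing $\mathrm{Cap}_\Delta(\epsilon_h;T)$, and let $W$ be its set of hubs. Return $\tilde h(x,x')=\hat h(x,x')\mathbf 1\{x,x'\notin W\}$.

**Theorem 1** (VC classes). *Suppose that $\mathcal H$ has VC dimension at most $V$ on $\mathcal X^2$, where $V\ge1$. For every distribution satisfying (1),*
$$\mathbb ER(\tilde h)\le R^*+C\sqrt{\frac{R^*V\ln^2n}m}+C\,\frac{V\ln^2n}m .$$

*Proof.* Condition on $T$ and apply Lemma 1 to $G=\hat h$. By (1), filtering creates false rejections of probability at most $2\mu(W)/K$. The remaining false matches have $x,x'\notin W$, where $\alpha=\hat h$. The pairs with $x\in W$ and $y\ne y'$ are no longer errors, and their $\alpha$-weight is at least $4\mu(W\setminus F)/K$. Therefore
$$R(\tilde h)\le\iint_{y=y'}\epsilon_{\hat h}+\iint_{y\ne y'}\alpha+\mu(F).$$
Let $\beta=1$ if $y=y'$, and $\beta=\alpha\mathbf 1\{x,x'\notin F\}$ otherwise. The right-hand side is at most $\iint\beta\epsilon_{\hat h}+3\mu(F)$. Moreover $\int\beta\,d\mathcal D\le1/K+2\Delta_0/n\le\Delta'/(2n)$. Lemma 2 gives
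$$\mathbb ER(\tilde h)\le N^{-1}\,\mathbb E\,\mathrm{Cap}_{\Delta'}(\epsilon_{\hat h};T')+Cn^{-3}.\tag{3}$$

Now fix the $2n$ examples of the random split. By Sauer's lemma, the errors of the members of $\mathcal H$ form at most $Q=(2n^2+1)^V$ graphs. In each of them choose a maximal subgraph $H$ with degrees at most $\Delta$. Let $U$ be its set of vertices of degree exactly $\Delta$. By maximality, every error edge that avoids $U$ lies in $H$. For $e\in H$ put
$$\xi_e=\mathbf 1\{e\subset T',\ e\cap U=\emptyset\}+\tfrac14|e\cap U\cap T'|-\mathbf 1\{e\subset T\}.$$
Then $|\xi_e|\le1$ and $\mathbb E\xi_e\le0$. The middle terms sum to $\Delta'|U\cap T'|$. Applying (2) with $w=\mathbf 1_U$, and Def. 2 with the edges of $H[T]$, we get
$$\mathrm{Cap}_{\Delta'}(\epsilon_h;T')\le|H[T]|+\sum_{e\in H}\xi_e,\qquad|H[T]|\le\mathrm{Cap}_\Delta(\epsilon_h;T).$$

Let $u=\ln(2Qn^2)\le CV\ln n$. By Lemma 3, with probability at least $1-n^{-2}$, all these graphs satisfy
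$$\sum_{e\in H}\xi_e\le\sqrt{8\Delta|H|u},\qquad\frac{|H|}4-|H[T]|\le\sqrt{8\Delta|H|u}.$$
The second inequality implies $|H|\le8|H[T]|+128\Delta u$. On this event, with $Z=\mathrm{Cap}_\Delta(\epsilon_{\hat h};T)$,
$$\mathrm{Cap}_{\Delta'}(\epsilon_{\hat h};T')\le Z+C\sqrt{Z\Delta u}+C\Delta u.$$
Off this event the left-hand side is at most $N$. A capped sum never exceeds the full sum, so the choice of $\hat h$ gives $\mathbb EZ\le NR^*$. We conclude by (3), Jensen's inequality and $\Delta u/N\le CV\ln^2n/m$. □

The coefficient of $R^*$ is one, and no geometry is used. The theorem therefore covers thresholded neural embeddings as well as Mahalanobis metrics. However, Algorithm 1 need not be efficient. The next algorithm is convex, and its bound depends on the distance to the source instead of the dimension.

### 4.3. Analysis of transfer with the hinge loss

Given an integer $\Delta'\ge1+n/K$, put
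$$\Delta=24\Delta',\qquad B=N/K,\qquad\bar r=r+\gamma_-,\qquad\theta=C_0\,\bar r\sqrt{\Delta\ln n/B},$$
where $C_0\ge1$ is a sufficiently large universal constant.

For $f=(\mathbf M,b)\in\mathcal B\times[0,\gamma_-]$, let $p_e=[q_{\mathbf M}-\gamma_+]_+$ on positive pairs and $v_e=[\gamma_--q_{\mathbf M}-b]_+$ on negative pairs. Both are zero elsewhere. We solve
$$\hat f=(\hat{\mathbf M},\hat b)\in\arg\min_f\Phi(f),\qquad\Phi(f)=\sum_{e\subset T}p_e+Bb+\mathrm{Cap}_\Delta(v;T).\tag{4}$$
By (2), this is a semidefinite program of polynomial size. It is the usual biased problem with one global offset and one offset per example. Its counterpart on a fresh sample is
$$\Phi'(f)=\sum_{e\subset T'}p_e+Bb+\mathrm{Cap}_{\Delta'}([v-\theta]_+;T').$$
When $\theta\le\bar r$ we have $B\ge1$, hence $K\le N$ and
$$\bar r/n^2\le\theta/K.\tag{5}$$

**Lemma 4** (Generalization of the capped objective). *If $\theta\le\bar r$, then*
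$$N^{-1}\,\mathbb E\,\Phi'(\hat f)\le L^*+C\,\theta\ln n/K.$$

*Proof.* See the supplementary material, after the references. □

It remains to assign offsets to new points.

**Algorithm 2.** Set $J_0=\lceil2\log_2n\rceil$ and $\Delta'=4J_0\Delta_0$. If $\theta>\bar r$, return the dissimilarity equal to $\gamma_-$ on all distinct points. Otherwise:

1. Solve (4). Put $\hat v(x,x')=[\gamma_--q_{\hat{\mathbf M}}(x,x')-\hat b-\theta]_+$ for $x\ne x'$, and $\hat v(x,x)=0$.
2. For $j=1,\dots,J_0$, let $t_j=2^{-j}\gamma_-$ and let $W^{(j)}$ be the hubs of $\mathbf 1\{\hat v>t_j\}$.
3. Let $w(x)=\max\{2t_j:x\in W^{(j)}\}$, with $w(x)=0$ if this set is empty.
4. Return $\hat q(x,x')=q_{\hat{\mathbf M}}(x,x')+\hat b+\theta+w(x)+w(x')$ for $x\ne x'$.

With $o=w+(\hat b+\theta)/2$, the output is the squared distance induced by the embedding $x\mapsto(\hat{\mathbf M}^{1/2}x,\sqrt{o(x)}\,\mathbf 1_{\{x\}})$ into $\mathbb R^d\oplus\ell_2(\mathcal X)$.

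**Theorem 2** (On average bound). *For every PSD source, every $r\geq0$ and every distribution on $\mathcal X\times\mathcal Y$ satisfying (1),*
$$\mathbb EL(\hat q)\le L^*+\frac{C\,(r+\gamma_-)\ln^{5/2}n}{\sqrt{K\,n\min(n,K)}} .$$

*Proof.* We have $\Delta/B\le CK\ln^2n/m$, so it suffices to bound the excess risk by $C\theta\ln n/K$. If $\theta>\bar r$, it is at most $g/K\le\theta/K$. Suppose now that $\theta\le\bar r$, and condition on $T$.

Lemma 1 gives $\alpha_j$ and $F_j$ for each level $j$. Let $\alpha=\max_j\alpha_j$ and $F=\bigcup_jF_j$, and write $w,w'$ for $w(x),w(x')$. By (1), the positive pairs contribute to $L(\hat q)$ at most
$$\iint p+\frac{\hat b+\theta}K+\frac2K\int w\,d\mu.\tag{6}$$

A negative pair has loss $[\hat v-w-w']_+$. Suppose that $t_j<\hat v\le2t_j$. If one of the two points is in $W^{(j)}$, this loss is zero. Otherwise $\alpha=1$. Since $\hat v\le2t_1$, every negative pair satisfies
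$$[\hat v-w-w']_+\le\alpha\hat v-\alpha\min(\hat v,w+w')+t_{J_0}.\tag{7}$$

Let $x\notin F$ have $w(x)=2t_j>0$. Wherever $\alpha_j(x,x')>0$, we have $\min(\hat v,w+w')\ge t_j$. The third property of Lemma 1 gives
$$\int_{y'\ne y}\alpha\min(\hat v,w+w')\,d\mathcal D(z')\ge\frac{4t_j}K=\frac{2w(x)}K.$$
Thus the subtracted term in (7) cancels the last term of (6), except on $F$, where $w\le\gamma_-$. With $\beta=\alpha\mathbf 1\{x,x'\notin F\}$ we obtain
$$L(\hat q)\le\iint p+\frac{\hat b}K+\iint_{y\ne y'}\beta\hat v+\frac\theta K+t_{J_0}+3\gamma_-\mu(F).$$

Now $\int\beta\,d\mu\le2J_0\Delta_0/n=\Delta'/(2n)$. By Lemma 2, the first three terms total at most $N^{-1}\mathbb E_{T'}\Phi'(\hat f)+\gamma_-n^{-3}$. The last two have expectation at most $C\gamma_-/n^2$. Lemma 4 and (5) complete the proof. □

For $r\ge\gamma_-$, this improves on $r/\sqrt n$ by a factor $\sqrt{K\min(n,K)}$, up to logarithms. The offsets cost nothing to first order: the false matches they remove pay for the true matches they damage.

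The bound is on the right scale for nearest neighbours. Draw a query and a database of $K$ examples independently from $\mathcal D$. Retrieval *fails* if the class of the query occurs in the database but some nearest neighbour has another label.

**Corollary 1** (Retrieval). *Under the assumptions of Theorem 2, retrieval with $\hat q$ fails with probability at most*
$$\frac{KL^*}g+\frac{C(r+\gamma_-)\ln^{5/2}n}g\left(\frac1{\sqrt n}+\frac{\sqrt K}n\right).$$

*Proof.* In a failure, an item of another class is at least as close to the query as an item of its own class. The losses of these two pairs sum to at least $g$. The $K$ pairs containing the query have expected total loss $KL(\hat q)$. Apply Markov's inequality and Theorem 2. □

## 5. Lower Bounds

We now show that both theorems are optimal up to logarithms, and that Mahalanobis outputs are polynomially worse. In this section a learner receives $n$ labelled examples and may be randomized. It knows everything except the distribution.

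We use two facts. First, clipping a value of $q$ to $[\gamma_+,\gamma_-]$ never increases the loss. For $q=\gamma_++gu$ with $u\in[0,1]$, a positive pair costs $gu$ and a negative pair costs $g(1-u)$.

Second, two sequences of $Z$ independent signs, with means $\eta$ and $-\eta$ respectively, have Hellinger affinity $(1-\eta^2)^{Z/2}$. Their total variation distance is thus at most $\sqrt{1-(1-\eta^2)^Z}\le\eta\sqrt Z$. If two experiments differ only in this way, and the number $Z$ and the positions of these signs have the same law in both, then
$$\mathrm{TV}\le\eta\sqrt{\mathbb EZ}.\tag{8}$$

### 5.1. Arbitrary learners

**Theorem 3** (Optimality).

*(a) If $r\ge2g$, there are a domain and a source such that every learner returning a dissimilarity has, for some distribution satisfying (1),*
$$\mathbb EL(\hat q)-L^*\ge c\min\Big\{\frac gK,\frac r{\sqrt{Km}}\Big\}.$$

*(b) For every integer $V\ge1$ and every $R_0\in[0,1/K]$, there is a class of VC dimension at most $V$ such that every learner has, for some distribution satisfying (1) and $R^*\le R_0$,*
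$$\mathbb ER(\hat h)-R^*\ge c\min\Big\{\frac1K,\sqrt{\frac{R_0V}m}+\frac Vm\Big\}.$$

*Proof.* Take orthonormal vectors $\mathbf f_1,\dots,\mathbf f_K,\mathbf e_0,\dots,\mathbf e_t$ and parameters $\pi\le1/2$ and $\eta\le1$. Draw $\sigma\in\{\pm1\}^t$ and $\zeta\in\{\pm1\}^K$ uniformly.

An example is generated as follows. Its *group* $a$ is uniform in $\{1,\dots,K\}$. Its *type* $j$ is $0$ with probability $1-\pi$, and otherwise uniform in $\{1,\dots,t\}$. The point is $\mathbf f_a+\mathbf e_j$ and the label is $(a,\zeta_a\tau)$. Here $\tau=1$ for type $0$, and $\tau$ is a random sign of mean $\sigma_j\eta$ for type $j\ge1$. Condition (1) holds, and risks do not depend on $\zeta$.

An example that is alone in its group has a uniform label sign, because of $\zeta_a$. So only the examples of type $j$ that are not alone carry information about $\sigma_j$. Their expected number is at most $(n\pi/t)\min(1,n/K)=\pi m/(tK)$. We impose
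$$\eta^2\pi\le\frac{tK}{16m}.\tag{9}$$
By (8), flipping $\sigma_j$ then changes the law of the sample, averaged over $\zeta$, by at most $1/4$ in total variation.

Call a pair *decisive* if it lies in one group and has types $0$ and $j\ge1$. Its labels agree with probability $(1+\sigma_j\eta)/2$. Decisive pairs have total probability $2\pi(1-\pi)/K$.

*(a)* Let
$$\mathbf M_{\mathcal S}=\gamma_-\sum_a\mathbf f_a\mathbf f_a^T+\frac{\gamma_+}2\sum_{j\ge0}\mathbf e_j\mathbf e_j^T,\qquad\mathbf M_\sigma=\mathbf M_{\mathcal S}+\frac g2\sum_{j:\sigma_j=-1}\mathbf e_j\mathbf e_j^T.$$
Here $k=4$, so $\mathbf M_\sigma\in\mathcal B$ for $t=\lfloor r^2/(4g^2)\rfloor\geq1$. Take $\pi=1/2$ and $\eta=\min\{1/8,\sqrt{tK/(8m)}\}$, which satisfy (9).

On a decisive pair, the expected loss is a constant plus $g\sigma_j\eta u$. The matrix $\mathbf M_\sigma$ has $u=0$ if $\sigma_j=1$, and $u=1/2$ otherwise. Let $\mathbb E_\pm$ denote expectation given $\sigma_j=\pm1$. The learner's average excess on this pair is
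$$\frac{g\eta}2\Big(\mathbb E_+u+\frac12-\mathbb E_-u\Big)\ge\frac{g\eta}8.$$
Decisive pairs therefore contribute at least $g\eta/(16K)$.

Pairs in one group with distinct nonzero types have total probability at most $1/(4K)$. On them $q_{\mathbf M_\sigma}\in[\gamma_+,\gamma_-]$, and the expected loss has slope $\pm g\eta^2$ in $u$. So the learner gains at most $g\eta^2/(4K)$ there. Across groups, $\mathbf M_\sigma$ has zero loss. The average excess risk is thus at least $g\eta/(32K)$, which proves (a).

*(b)* Take $t=V$ and $\sigma_0=1$. Let $h_\sigma$ match two points exactly when they share a group and their types satisfy $\sigma_j=\sigma_{j'}$. This class has $2^V$ members, so its VC dimension is at most $V$. The predictor $h_\sigma$ is Bayes optimal. Its error is at most $2\pi/K$, and is zero if $\eta=1$.

On a decisive pair the learner disagrees with $h_\sigma$ with average probability at least $3/8$, and a disagreement costs $\eta$. The average excess error is therefore at least $3\pi\eta/(8K)$.

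If $R_0<V/(8m)$, take $\eta=1$ and $\pi=\min\{1/2,VK/(16m)\}$. Otherwise take $\pi=KR_0/2$ and $\eta^2=V/(8mR_0)$. Both choices satisfy (9) and give the claim. □

The marginal $\mu$ is fixed in these constructions. Unlimited unlabelled data would therefore not improve the rates.

### 5.2. Mahalanobis learners

**Theorem 4** (Cost of translation invariance). *Let $r\ge5\gamma_-$ and $\delta=\min\{g,\gamma_+/2\}$. There are a domain and a source such that every learner returning a translation invariant dissimilarity has, for some distribution satisfying (1),*
$$\mathbb EL(\hat q)-L^*\ge c\,\frac\delta g\,\min\Big\{\frac gK,\frac r{\sqrt{Kn}}\Big\}.$$

*Proof.* Let $t=\lfloor r^2/(100\delta^2)\rfloor\ge1$. Take orthonormal vectors $\mathbf f_a$ for $1\le a\le K$ and $\mathbf e_j$ for $j\in\{\pm1,\dots,\pm t\}$. Draw uniform signs $\sigma_1,\dots,\sigma_t$ and put $\sigma_{-j}=-\sigma_j$. Let $\omega=1/(2K)$ and $\kappa=(1-\omega)/K-\omega\ge1/(4K)$. The distribution is:

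| Point | Label | Probability |
|---|---|---|
| $\mathbf f_a$ | $a$ | $\kappa$ |
| $2\mathbf f_a-\mathbf e_j$ | $a$ | $\omega/(2t)$ |
| $\mathbf e_j$ (a hub) | $0$ | $(1-\sigma_j\eta)\,\omega/(2t)$ |

It satisfies (1), and $k=10$. Let
$$\mathbf M_{\mathcal S}=(\gamma_--\delta)\sum_a\mathbf f_a\mathbf f_a^T,\qquad\mathbf M_\sigma=\mathbf M_{\mathcal S}+\delta\sum_{j:\sigma_j=-1}\mathbf e_j\mathbf e_j^T\in\mathcal B.$$
We have $2\delta\le\gamma_+$ and $2(\gamma_--\delta)\ge\gamma_-$. Hence $\mathbf M_\sigma$ has zero loss except on the positive pairs $(2\mathbf f_a-\mathbf e_j,\mathbf f_a)$ and the negative pairs $(\mathbf f_a,\mathbf e_j)$.

These two pairs have the same difference $\mathbf f_a-\mathbf e_j$. The learner must give them the same clipped value $\gamma_++gu$. Together they contribute to the risk
$$\frac{\kappa\omega g}t\big[u+(1-\sigma_j\eta)(1-u)\big]=\text{constant}+\frac{\kappa\omega g}t\,\sigma_j\eta\,u.$$
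The matrix $\mathbf M_\sigma$ has $u=1-\delta/g$ if $\sigma_j=1$, and $u=1$ otherwise.

Only the draws in $\{\mathbf e_j,\mathbf e_{-j}\}$ carry information about $\sigma_j$, and their expected number is $n/(2tK)$. Choose
$$\eta=\min\Big\{1,\ \frac\delta{2g}\sqrt{2tK/n}\Big\}.$$
By (8), $|\mathbb E_+u-\mathbb E_-u|\le\delta/(2g)$. The average excess for $(a,j)$ is thus
$$\frac{\kappa\omega g\eta}{2t}\Big(\frac\delta g+\mathbb E_+u-\mathbb E_-u\Big)\ge\frac{\kappa\omega\eta\delta}{4t}.$$
Summing over the $2tK$ choices of $(a,j)$ gives at least $\eta\delta/(16K)$, as required. □

The theorem applies to every regularizer, every weighting of the source and every tuning rule, since it restricts only the form of the output.

For fixed margins it is tight up to logarithms. Take $\Delta'=n$ in Lemma 4, so that the capped sums become ordinary sums. If $\theta\le\bar r$, the dissimilarity equal to $q_{\hat{\mathbf M}}+\hat b+\theta$ on distinct points has expected excess risk at most $C\bar r\ln^{3/2}n/\sqrt{Kn}$. If $\theta>\bar r$, the constant dissimilarity meets the same bound. Both are translation invariant. Together with Theorems 2 and 3, this gives the table in the introduction.

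## 6. Conclusion

When all classes have probability at most $1/K$, $n$ labelled examples are worth $n\min(n,K)$ independent pairs, in the minimax sense and up to logarithms. We proved this for VC classes under the 0-1 loss, and found the corresponding rate for metric hypothesis transfer learning under the hinge loss. In the worst case, a learner restricted to Mahalanobis outputs cannot beat the rate with $m$ replaced by $n$. One offset per point removes this loss.

Our guarantees hold in expectation and assume that $K$ and $r$ are known. The lower bounds use a dimension that grows with $K$ and $r$. The exact logarithmic factors, and rates adapted to very unequal class probabilities, remain open.

## Supplementary Material: Proof of Lemma 4

For every $\mathbf M\in\mathcal B$, we have $\Phi(\hat f)\le\Phi(\mathbf M,0)$, and the latter is at most the total hinge loss of $\mathbf M$ on $T$. Hence $\mathbb E\Phi(\hat f)\le NL^*$. Since $B=N/K$, it remains to prove
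$$\mathbb E[\Phi'(\hat f)-\Phi(\hat f)]\le C\theta B\ln n.\tag{10}$$

Fix the $2n$ examples of the random split. Let $\theta_j=2^{-j}\bar r$, and let $J$ be the least integer with $2\theta_J\le\theta$. Then
$$1\le J\le C\ln n,\qquad4^J\ln n\le\frac{16B}{C_0^2\Delta},\qquad\frac B\Delta\ge C_0^2\ln n.\tag{11}$$
The objects built in Steps 1 and 2 do not depend on the coins.

**Step 1: covers.** Fix $\mathbf M\in\mathcal B$ and $\varepsilon>0$, and start from $\mathbf M'=\mathbf M_{\mathcal S}$. While some pair has $|q_{\mathbf M'}-q_{\mathbf M}|>\varepsilon$, add $\pm(\varepsilon/k^2)(x-x')(x-x')^T$ to $\mathbf M'$, with the sign of $q_{\mathbf M}-q_{\mathbf M'}$. Each step lowers $\|\mathbf M'-\mathbf M\|_{\mathcal F}^2$ by at least $\varepsilon^2/k^2$. There are thus at most $r^2/\varepsilon^2$ steps and at most $(4n^2+1)^{r^2/\varepsilon^2}$ possible results.

Apply this with $\varepsilon=\theta_j/4$, and round $b$ to the same precision. For each $f$ and $0\le j\le J$ we obtain weights $(p^j,v^j)$ within $\theta_j/2$ of $(p,v)$ on every pair. As $f$ varies, the sequence $(p^i,v^i)_{i\le j}$ takes at most $\exp(C4^j\ln n)$ values.

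**Step 2: a sparse subgraph.** Let $B_1=\lceil24B\rceil\le25B$. For each $f$ we build graphs $\emptyset=H_{-1}\subset H_0\subset\dots\subset H_J$.

At stage $j$, scan in a fixed order the negative pairs with $v_e^j>\theta_j$. Add a pair not yet present if both its endpoints have degree less than $\Delta$ and the graph has fewer than $B_1$ edges. A vertex whose degree reaches $\Delta$ at stage $j$ receives $w_i=3\theta_j$. All other vertices have $w_i=0$. Let $w^j$ keep only the offsets assigned up to stage $j$.

A pair scanned at stage $j$ has $v_e>\theta_j/2$. A pair not scanned at stage $j-1$ has $v_e\le3\theta_j$. The latter bound also holds for $j=0$, since $v_e\le\gamma_-\le\theta_0$. Three properties follow.

* **(P1)** Every $e\in H_J$ has $v_e\ge w(e)/12$. Indeed, if an endpoint has $w_i=3\theta_j$, then $e$ was added by stage $j$, so $v_e>w_i/6$.
* **(P2)** Every $e\in H_j\setminus H_{j-1}$ has $v_e\le3\theta_j$ and $w^j(e)\le6\theta_j$. Indeed, its endpoints had no offset before stage $j$, and $e$ would have been added earlier had it been scanned.
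* **(P3)** If $|H_J|<B_1$, every negative pair $e\notin H_J$ has $v_e\le\theta+w(e)$. Indeed, if $e$ was never scanned, then $v_e\le3\theta_J/2\le\theta$. If it was first scanned at stage $j$, then $v_e\le3\theta_j$, and it was refused because an endpoint has $w_i\ge3\theta_j$.

**Step 3: the graph of $\hat f$ is not full.** Let $\mathcal A$ be the event that every possible $H_J$ with $B_1$ edges has $|H_J[T]|>3B$. For one such graph, $|H_J[T]|$ has mean $B_1/4$, while $3B\le B_1/8$. By Lemma 3, Step 1 and (11),
$$\Pr(\mathcal A^c)\le\exp\Big(C4^J\ln n-\frac{B_1}{512\Delta}\Big)\le n^{-2},$$
provided that $C_0$ is large enough.

We claim that on $\mathcal A$ the graph of $\hat f$ has $|H_J|<B_1$. Otherwise $H_J[T]$ has more than $3B$ edges, all with $v_e>0$. Increase $\hat b$ by some $\varepsilon>0$ smaller than every nonzero $v_e$. It remains at most $\gamma_-$. Let $\alpha$ attain the new capped sum on $T$, with $\alpha_e=0$ wherever $v_e=0$, and let $A=\sum_e\alpha_e$.

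By optimality of $\alpha$, each edge of $H_J[T]$ either has $\alpha_e=1$ or touches a vertex of $\alpha$-degree $\Delta$. There are at most $2A/\Delta$ such vertices, each meeting at most $\Delta$ edges of $H_J$. Hence $|H_J[T]|\le3A$, and so $A>B$. The change in $\hat b$ lowers the capped sum by at least $\varepsilon A$ and raises $Bb$ by $\varepsilon B$. This contradicts the minimality of $\hat f$.

**Step 4: comparing the two samples.** Define
$$X(f)=\sum_ep_e\big(\mathbf 1_{e\subset T'}-\mathbf 1_{e\subset T}\big)+\sum_{e\in H_J}\Big([v_e-w(e)]_+\mathbf 1_{e\subset T'}+\frac{w(e\cap T')}{24}-v_e\mathbf 1_{e\subset T}\Big).$$
Every vertex with $w_i>0$ has degree $\Delta=24\Delta'$. The middle terms of the second sum therefore total $\Delta'w(T')$.

Bound the capped sum on $T'$ from above by (2), and the capped sum on $T$ from below by $\sum_{e\in H_J[T]}v_e$. On $\mathcal A$, Step 3 and (P3) show that pairs outside $H_J$ contribute nothing to (2). Off $\mathcal A$, they contribute at most $N\gamma_-$. Thus
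$$\Phi'(\hat f)-\Phi(\hat f)\le X(\hat f)+N\gamma_-\mathbf 1_{\mathcal A^c}.\tag{12}$$

For fixed $f$, the first sum in $X(f)$ has mean zero over the coins. Each term of the second has mean
$$\frac{w(e)}{48}-\frac{\min(v_e,w(e))}4\le0,$$
by (P1). So $X(f)$ is at most its centred version.

**Step 5: chaining.** Let $X_j$ be defined like $X$, with $(p^j,v^j,H_j,w^j)$ in place of $(p,v,H_J,w)$. Let $X_{-1}$ be the first sum of $X$ evaluated at $\mathbf M_{\mathcal S}$. It does not depend on $f$ and has mean zero. Let $P$ be the graph of positive pairs.

The increment $X_j-X_{j-1}$ is a sum over the edges of $P\cup H_j$, with terms bounded in absolute value by $C\theta_j$. On $P\cup H_{j-1}$, this holds because the weights change by at most $3\theta_j/2$ and $w(e)$ by at most $6\theta_j$. On $H_j\setminus H_{j-1}$ it follows from (P2). Moreover,
$$\Lambda(P\cup H_j)\le\Lambda:=2\Lambda(P)+4\Delta B_1.$$
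As $f$ varies, there are at most $\exp(C4^j\ln n)$ distinct increments. By Lemma 3, the expected maximum of their centred versions is at most
$$C\theta_j\sqrt{\Lambda\,4^j\ln n}=C\bar r\sqrt{\Lambda\ln n}.$$
Finally, $|X-X_J|\le\theta_J(|P|+B_1)$ for every split. Taking the expectation over the coins gives
$$\mathbb E\sup_fX(f)\le C(J+1)\,\bar r\sqrt{\Lambda\ln n}+C\theta(|P|+B_1).$$

We now average over the $2n$ examples. By (1), $\mathbb E|P|\le4B$, and each degree in $P$ is dominated by a binomial variable with parameters $2n$ and $1/K$. Hence
$$\mathbb E\Lambda(P)\le2n\cdot\frac{2n}K\Big(1+\frac{2n}K\Big)\le CB\Delta.$$
Jensen's inequality and the definition of $\theta$ yield
$$\mathbb E\sup_fX(f)\le C(J+1)\,\bar r\sqrt{B\Delta\ln n}+C\theta B\le C\theta B\ln n.$$
By (5), the last term of (12) has expectation at most $N\gamma_-/n^2\le\theta B$. This proves (10) and the lemma. □
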